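# Limits of deterministic truthful allocation for multiple tasks in mobile edge computing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Liu gave a polynomial time approximation scheme (PTAS) for the energy saved when each mobile device offloads at most one of its tasks to an edge server. Their method can be made truthful, but the exponent of its running time grows as $1/\epsilon$, and its guarantee does not cover total energy consumption. We show that neither limitation can be removed by any deterministic truthful mechanism, when the CPU demands and energies of tasks are private rational numbers. Under the Exponential Time Hypothesis, obtaining a $1-\epsilon$ fraction of the optimal saving for $N$ devices requires time $N^{\Omega(1/\epsilon)}$, even with two tasks per device. If limited local capacity can force devices to offload, then approximating total energy within a factor $1.001$ in polynomial time implies $P=NP$, even with three tasks per device. Without truthfulness, both families of hard instances admit fully polynomial approximation schemes.

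**Keywords:** Mobile edge computing, Computation offloading, Truthful mechanism, Lower bound

## Introduction

In mobile edge computing (MEC), devices compete for the processor of a nearby server and for $K$ wireless subchannels. Liu and Liu [1] studied multi-task allocation in MEC (MAMEC), where a device holds several tasks and may offload one. Their objective is total energy. Their algorithm first treats greedily the devices that cannot finish all their tasks locally. It then calls PTAS-ALLOC, which obtains a $1-\epsilon$ fraction of the optimal *energy saving* of the other devices in time $T^{O(1/\epsilon)}$, where $T$ is the number of tasks.

It is stated in [1] that a PTAS is the best possible result unless $P=NP$. For ordinary algorithms this is not so. Maximizing the saving is a budgeted laminar matroid problem, which has a fully polynomial time approximation scheme (FPTAS) [2]. For $K=N$, minimizing total energy is a minimum-cost multiple-choice knapsack problem, which also has an FPTAS (see, e.g., [3]).

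PTAS-ALLOC has a different advantage. The server learns the task data from the devices, which may misreport them. The rounding in PTAS-ALLOC comes from an auction of Dobzinski and Nisan [4], and suitable payments make honest reporting optimal under it. We ask how far the results of [1] can be improved while keeping this property. Our contributions, all for deterministic truthful mechanisms with private demands and energies, are as follows.

- For energy saving, the exponent $\Theta(1/\epsilon)$ is optimal under the Exponential Time Hypothesis (ETH), already with two tasks per device (Theorem 2).
- For total energy there is no PTAS unless $P=NP$, already with three tasks per device. This result uses devices that are forced to offload (Theorem 3).
- Both bounds follow from one reduction, which makes the mechanism solve a knapsack problem exactly (Theorem 1). It assumes nothing about the form of the mechanism or its payments.

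The main obstacle is that a device that wins nothing useful can still affect the prices of others. For example, a mechanism might use its report to choose a rounding scale. We give every device an auxiliary task and arrange these tasks in a stack. We show that the top device can move to a second stack, of larger scale, without changing the relevant prices. Moving all devices repeatedly makes any rounding negligible.

## Related Work

PTAS-ALLOC combines the enumeration of Caprara et al. [5] with the rounding of [4]. Without the subchannel limit, maximizing the saving is a multi-unit auction. For bidders with one bid each, Briest et al. [6] gave a deterministic truthful FPTAS, so two tasks is the smallest number for which our first bound can hold in that setting. Dobzinski and Dughmi [7] gave a randomized FPTAS that is truthful in expectation.

Earlier lower bounds for multi-unit auctions restrict the mechanism. Dobzinski and Nisan [4] excluded an FPTAS with Vickrey–Clarke–Groves (VCG) payments. Nisan and Ronen [8] showed that suboptimal VCG-based mechanisms fail badly on a class of cost minimization problems. Following Roberts [9], Lavi et al. [10] and Dobzinski and Sundararajan [11] characterized two-bidder mechanisms that allocate every unit. Dobzinski and Nisan [12] treated mechanisms that are invariant under scaling. Dobzinski [13] obtained a communication lower bound for all deterministic mechanisms in an extended variant of the auction.

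Our Lemma 3 is a local argument in the style of [9–11]. As in [12], it studies prices and uses the approximation guarantee to exclude outcomes. The stacks carry this argument from two devices to many. Table 1 compares the results.

**Table 1** Lower bounds for deterministic truthful mechanisms

| Reference | Mechanisms | Input | Excluded |
|---|---|---|---|
| [4] | VCG-based | Explicit bids | FPTAS |
| [10] | Allocate every unit | General valuations | Ratio above $1/2$ |
| [12] | Scale-invariant | General valuations | Ratio above $1/2$ |
| This paper | All | Two tasks per device | Time $N^{o(1/\epsilon)}$ for saving |
| This paper | All | Three tasks, forced offloading | Ratio $1.001$ for total energy |

### Organization

We first describe the model and construct the hard instances. We then establish their properties, derive the lower bounds, and close with open questions.

## Problem Formulation

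### System Model

We use the model of [1]. A device has local capacity $f^l$, transmission power $\rho$, and a fixed uplink rate. Its task $j$ has $c_j$ cycles, transmission time $u_j$, and deadline $D_j$. The task needs CPU rate $c_j/D_j$ locally or $c_j/(D_j-u_j)$ remotely. It consumes energy $\kappa(f^l)^2c_j$ locally or $\rho u_j$ remotely, where $\kappa$ is the energy coefficient.

An *option* of a device is to offload one task or none, provided that the remaining tasks fit in $f^l$. Its *demand* is the remote rate required. Its *energy* is the total consumption of the device. Its *saving* is the reduction in energy relative to running everything locally. A device is *forced* if its tasks do not all fit locally.

**Lemma 1** *Let $t\le3$ distinct positive rational demands $d_j$ be given. In polynomial time one can construct an unforced device with $t$ tasks having these demands and any prescribed nonnegative rational savings. One can also construct a forced device with these demands and any prescribed positive rational energies.*

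***Proof*** For savings $e_j$, take $f^l=\sum_jd_j$, $u_j=1$, $c_j=(e_j+\rho)/(\kappa(f^l)^2)$, and $D_j=1+c_j/d_j$.

For a forced device, take a small $\delta>0$ and set $f^l=(t-\frac12)\delta$, $D_j=u_jd_j/(d_j-\delta)$, and $c_j=\delta D_j$. Task $j$ needs local rate $\delta$ or remote rate $d_j$, so one task must be offloaded. The energies of the options are linear in $(u_j)$, with a matrix tending to $\rho$ times the identity as $\delta\to0$. Hence some $\delta$ of polynomial bit length gives a positive solution $(u_j)$. □

We therefore describe a report by its list of options.

### Mathematical Formulation

An allocation selects one option for each device. It is feasible if the demands sum to at most the server capacity $f^r$ and at most $K$ of them are positive. A *mechanism* deterministically maps the reports of every feasible instance to a feasible allocation and payments. Only the time needed to compute the allocation is counted.

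The server grants CPU rates and does not verify reports. A device granted rate $d$ can use it for a true option of demand $d$. The mechanism is *truthful* if no device can reduce its energy plus payment by misreporting.

We use the standard taxation principle. Fix the reports of the other devices. Two lists that receive the same demand must pay the same amount, since each could imitate the other. Thus each demand has a *price*, taken to be infinite if it is never granted. **A device receives a listed option that minimizes energy plus price, and its prices do not depend on its own report.**

## Hard Instances

Fix a knapsack instance with rational sizes $s_1,\dots,s_n$ and capacity $r^*$ such that

$$\sum_js_j=1,\qquad \max_js_j<2\min_js_j,\qquad \max_js_j\le r^*\le1. \tag{1}$$

Suppose that at most $k$ items fit together. Let $R$ consist of $0$ and the rationals in $[\max_js_j,1]$. For $x\in\mathbb Q_{\ge0}^n$, write $|x|=\sum_jx_j$. Let $V_r(x)$ be the knapsack optimum with profits $x$ and capacity $r$.

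We treat two cases together, distinguished by a sign $\sigma$. In both, $N=n+1$.

- *Saving case* ($\sigma=1$). No device is forced, and $K\ge k+1$. A truthful mechanism obtains a $1-\epsilon$ fraction of the optimal saving, where $\epsilon\le1/(10^4k)$.
- *Energy case* ($\sigma=-1$). Every device is forced, and $K=N$. A truthful mechanism uses at most $1.001$ times the optimal total energy.

There are $n$ ordinary devices and one further device, the *hub*. Each option has a *load* and a *value*, given in Table 2. The capacity constraint will say that the loads sum to at most zero.

**Table 2** Options, where $1<p<2$ is the size of the probe

| Owner | Option | Load | Value |
|---|---|---|---|
| Device $j$ | idle | $0$ | $0$ |
| Device $j$ | item | $s_j$ | $x_j$ |
| Device $j$ | probe $\tau$ | $\sigma p$ | $a$ |
| Device $j$ | large | $\sigma B$ | $b$ |
| Hub | offer $r\in R$ | $-r$ | $z$ |
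| Hub | offer $\pi$, matching $\tau$ | $-\sigma p$ | $y$ |
| Hub | large | $-\sigma B$ | $0$ |

In the saving case, set $B=f^r=2$. The demand of an ordinary device is its load, and the demand of the hub is its load plus $2$. Savings equal values. The idle option and the hub's large option mean that nothing is offloaded.

In the energy case, set $B=2n$ and $f^r=(n+1)(2n+1)$. Every demand is the load plus $2n+1$. The energy of an option is

$$\frac1{n+1}+(\text{largest value in its list})-(\text{its value}).$$

Every list will have at most three options. This means at most two tasks in the saving case and three in the energy case. In both cases, a device maximizes value minus price, and an optimal allocation maximizes the *welfare*, the sum of the values.

### Stacks

For $m\ge0$, put $\lambda_m=(3/2)^m$. Stack $m$ has positions $i=1,\dots,n$, counted from the bottom. The probe in position $i$ has nominal value $100\sigma\lambda_m$ and size

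$$p=2-\frac1{2(m+1)(n+1)-\sigma i}.$$

All sizes in stack $m+1$ exceed those in stack $m$. Within a stack, the highest occupied position has the smallest size in the saving case and the largest in the energy case.

In *configuration $m$*, each ordinary device lists idle, its item, and one probe of stack $m$. From the bottom, the order is $1,\dots,n$ for even $m$ and the reverse for odd $m$. *Stage $m$* leads to configuration $m+1$ in $n$ moves. Each move takes the top device of stack $m$, called the *mover*, to the top of stack $m+1$.

Fix a move and write $\lambda=\lambda_m$. The mover has an old and a new probe, with nominal values $100\sigma\lambda$ and $150\sigma\lambda$. A profile of reports is *standard* if the following hold.

1. Each other ordinary device lists idle, its current probe at the nominal value, and its item. These item values are nonnegative and sum to at most $\lambda$.
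2. The mover lists idle and at most two of the following: its item, with value in $[0,4\lambda]$; one of its two probes, with value less than $10\lambda$ from the nominal value; large, with $\sigma b\in[200\lambda,700\lambda]$.
3. The hub lists large and one or two offers, with values in $\sigma[200\lambda,700\lambda]$. An offer is in $R$ or matches one of the mover's two probes. If no offer is in $R$, the mover lists a matching probe.

## Properties

Lemmas 2–4 concern a fixed move and fixed reports of all ordinary devices other than the mover.

**Lemma 2** *On a standard profile, the welfare is within $\lambda$ of the optimum. In the saving case it is within $1000\epsilon\lambda$. Moreover:*

*(a) The hub receives large if and only if the mover does.*

*(b) If the hub receives $r\in R$, no device receives a probe. If $r=0$, the mover is idle. If $r>0$ and the mover lists its item with value at least $3\lambda$, it receives the item.*

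*(c) If the hub receives $\pi$ and the mover lists the matching probe, the mover receives that probe.*

***Proof*** Item values sum to at most $5\lambda$. In the saving case no two probes fit, so the optimal saving is below $1000\lambda$. In the energy case, one hub offer and at most one probe give a feasible allocation of energy at most $1+(700+160+5)\lambda<1000\lambda$. This proves the welfare bounds. We show that a feasible violation of (a)–(c) would lose more than $\lambda$.

(a) In the saving case, the mover's large option takes the whole server. If only the hub receives large, the welfare is at most $165\lambda$, while an offer alone gives at least $200\lambda$.

In the energy case, the hub's large option is feasible only together with the mover's. If only the mover receives large, the welfare is at most $b-195\lambda$, while $b$ is attainable.

(b) In the saving case a probe does not fit. In the energy case it gives welfare at most $z-85\lambda$, while $z$ is attainable. With no probe and no large option in use, no item fits at $r=0$. For $r>0$, an idle mover gives welfare at most $z+\lambda$, while its item alone gives at least $z+3\lambda$.

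(c) Suppose that the mover does not receive the probe. In the saving case, no other probe fits in the offer matching the old probe, so the welfare is at most $y+5\lambda$, against an attainable $y+90\lambda$. In the offer matching the new probe, only probes of stack $m$ can replace it, and the bounds are $y+105\lambda$ and $y+140\lambda$.

In the energy case, replacing the old probe requires a probe of stack $m+1$ or at least two probes. The welfare is then at most $y-145\lambda$, against an attainable $y-110\lambda$. Replacing the new probe requires at least two probes, and the bounds are $y-195\lambda$ and $y-160\lambda$. □

Let $P$ denote the hub's prices and $Q$ the mover's. Every offer in $R$ has a finite price, since by (a) the hub receives its only offer when the mover does not list large.

We write lists in brackets and leave the mover's idle option and the hub's large option implicit. For example, $[\pi:y,\ r:z]$ is a list of the hub.

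**Lemma 3** *There are $w\in[\frac45,\frac65]$ and numbers $\alpha_r$, $r\in R$, common to both probes of the mover, with the following property. If the mover lists $[\tau:a]$ and $\pi$ matches $\tau$, then $P(0)-P(r)=\alpha_r$, and $P(0)-P(\pi)$ is affine in $a$ with slope $w$.*

***Proof*** Fix $\tau$ and $r\in R$. Let $a$ range over its permitted open interval, $y$ over $\sigma(200\lambda,500\lambda)$, and $b$ over $\sigma(280\lambda,680\lambda)$. Define

$$\begin{aligned}
F_r(a)&=P(r)-P(\pi) &&\text{when the mover lists }[\tau:a],\\
H(y)&=Q(\text{large})-Q(\tau)&&\text{when the hub lists }[\pi:y],\\
\Gamma_r(b)&=P(r)-P(\text{large})&&\text{when the mover lists }[\text{large}:b].
\end{aligned}$$

When both $\pi$ and $\tau$ are listed, Lemma 2 leaves three possible outcomes for the hub and the mover: $(\pi,\tau)$, $(r,\text{idle})$, and $(\text{large},\text{large})$. Their best welfares exceed $y+a$, $z$, and $b$, respectively, by between $0$ and $\lambda$. The welfare bound therefore shows that the three functions are finite and that each differs from its argument by at most $2\lambda$.

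The three functions are nondecreasing. Indeed, a device keeps its option when only that option's value increases, and Lemma 2 then determines the option of the other party.

*Step 1: two implications.* Take rational $a^-<a<a^+$ and $y^-<y<y^+$. Within the permitted ranges, we claim that

$$z<y+F_r(a^-),\quad b>a+H(y^+)\quad\Longrightarrow\quad \Gamma_r(b)\ge z, \tag{2}$$

$$z>y+F_r(a^+),\quad b'<b<a+H(y^-)\quad\Longrightarrow\quad \Gamma_r(b')\le z. \tag{3}$$

Consider the lists $[\pi:y,\ r:z]$ and $[\tau:a,\ \text{large}:b]$.

In (2), the mover would receive $\tau$ by listing $[\tau:a^-]$. So it strictly prefers $\tau$ at value $a$ to idle. The hub would receive large by listing $[\pi:y^+]$. So it strictly prefers large to $\pi$ at value $y$. The outcome must be $(\text{large},\text{large})$, and the mover strictly prefers large to idle. If the mover deletes $\tau$, both parties still receive large. Hence $\Gamma_r(b)\ge z$.

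In (3), the lists $[\tau:a^+]$ and $[\pi:y^-]$ show that the mover strictly prefers idle to $\tau$ and that the hub strictly prefers $\pi$ to large. The outcome must be $(r,\text{idle})$. It persists when the hub deletes $\pi$, and then when the mover changes to $[\text{large}:b']$. Hence $\Gamma_r(b')\le z$.

*Step 2: linearity.* Extend the three functions monotonically to real arguments. Let $a$ and $y$ be continuity points of $F_r$ and $H$. Approximating them by rationals in (2) and (3) gives

$$\Gamma_r(b')\le y+F_r(a)\le\Gamma_r(b)\qquad\text{whenever } b'<a+H(y)<b. \tag{4}$$

Apply (4) to $(a,y')$ and $(a',y)$, for continuity points $a<a'$ and $y<y'$. We obtain

$$\begin{aligned}
H(y')-H(y)<a'-a&\ \Longrightarrow\ F_r(a')-F_r(a)\ge y'-y,\\
H(y')-H(y)>a'-a&\ \Longrightarrow\ F_r(a')-F_r(a)\le y'-y.
\end{aligned}\tag{5}$$

By Lebesgue's theorem, the monotone function $H$ has a finite derivative $h\ge0$ at some point $y_0$. Fix $c>0$. For any sufficiently short $[a,a']$, choose an interval $[y,y']\ni y_0$ of length $c(a'-a)$ whose endpoints are continuity points. By (5), the increment $F_r(a')-F_r(a)$ is at least $c(a'-a)$ if $ch<1$, and at most $c(a'-a)$ if $ch>1$. Subdivision extends these bounds to long intervals.

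Since $F_r$ is finite, $h>0$. Thus $F_r$ is affine with slope $w=1/h$ on its continuity points, and by monotonicity everywhere. Substituting this in (5) shows that $H$ is affine with slope $1/w$. Since $|F_r(a)-a|\le2\lambda$ on an interval of length $20\lambda$, we have $w\in[\frac45,\frac65]$.

*Step 3: comparison of the probes.* Now (4) gives

$$\Gamma_r(a+H(y))=y+F_r(a).$$

For either probe, the argument $a+H(y)$ covers the interval $J=\sigma(360\lambda,590\lambda)$. So $\Gamma_r$ has slope $w$ on $J$. The function $H$ does not depend on $r$, and $\Gamma_r$ does not depend on $\tau$. Hence $w$ depends on neither. Finally, $P(0)-P(r)=F_0(a)-F_r(a)$ equals the constant value of $\Gamma_0-\Gamma_r$ on $J$, which does not depend on $\tau$. □

The next lemma adds the mover's item. It holds even when the item's value is too small to matter to the approximation guarantee.

**Lemma 4** *For each $r\in R\setminus\{0\}$ there is $\beta_r$ with the following property. If the mover lists its item with value $x\in[0,\lambda]$ and either probe at its nominal value, then*

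$$P(0)-P(r)=\max\{\alpha_r,\ wx+\beta_r\}.$$

***Proof*** Let $g(x,\tau,a)$ be $P(0)-P(r)$ when the mover lists $[\text{item}:x,\ \tau:a]$. We write $x=-\infty$ when the item is omitted, in which case $g=\alpha_r$. The welfare bound gives $|g|\le6\lambda$, so all comparisons below can be made on standard profiles. Throughout, $\eta>0$ is small and rational.

First let the hub list $[\pi:y,\ 0:z]$. The outcome is $(\pi,\tau)$ or $(0,\text{idle})$. The former persists if the mover changes to $[\tau:a+\eta]$, and the latter if it changes to $[\tau:a-\eta]$. Since $F_0$ is continuous, $P(0)-P(\pi)=F_0(a)$ for every $x$. By Lemma 2, against the list $[\pi:y,\ r:z]$ it follows that

$$\text{the mover receives }\tau\text{ if } z-y<F_0(a)-g(x,\tau,a), \tag{6}$$

and it does not receive $\tau$ under the opposite strict inequality.

Suppose that $x$ is finite, $a'>a$, and $a'-x'>a-x$. A mover that receives $\tau$ at $(x,a)$ also receives it at $(x',a')$. By (6),

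$$g(x',\tau,a')\le g(x,\tau,a)+w(a'-a). \tag{7}$$

Next put $X=3\lambda$, and let the hub list the offers $r$ and $0$. A mover with item value at least $X$ receives its item if the hub receives $r$, and is idle otherwise. If it receives the item at value $X$, it strictly prefers the item to idle at value $X+\eta$, whichever probe it lists. Together with (7), this gives

$$g(X,\tau,a)\le g(X+\eta,\tau',a'+2\eta)\le g(X,\tau',a')+2w\eta$$

for any permitted $(\tau,a)$ and $(\tau',a')$. By symmetry, $g(X,\tau,a)$ is a constant $\gamma$. Set $\beta_r=\gamma-wX$.

Now let $x\in[0,\lambda]$ and let $a$ be nominal. Apply (7) with $(x',a')=(-\infty,a+\eta)$ and with $(x',a')=(X,a+X-x+\eta)$. Letting $\eta\to0$ yields $g(x,\tau,a)\ge\max\{\alpha_r,wx+\beta_r\}$.

Conversely, suppose that $z-y<F_0(a)-\max\{\alpha_r,wx+\beta_r\}$. By (6), for small $\eta$ the mover receives $\tau$ both at $(-\infty,a-\eta)$ and at $(X,a+X-x-\eta)$. At $(x,a)$, it therefore strictly prefers $\tau$ to idle and to its item. Hence $z-y\le F_0(a)-g(x,\tau,a)$, which proves the opposite inequality. □

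By Lemma 4, no move of stage $m$ changes $P(0)-P(r)$ when the vector $x$ of item values satisfies $|x|\le\lambda_m$. For every $x\in\mathbb Q_{\ge0}^n$ we may therefore define

$$G_r(x)=P(0)-P(r)\quad\text{in any configuration } m\text{ with }\lambda_m\ge|x|.$$

Every device is the mover once in each stage. So on every bounded range of one coordinate, $G_r$ has the form given in Lemma 4. In particular, $G_r$ is nondecreasing and $\frac65$-Lipschitz in each coordinate.

Write $G=G_{r^*}$. Call a set $S$ *feasible* if its items fit in $r^*$, and let $\mathbf 1_S$ be its indicator vector.

**Lemma 5** *We have $|G(0)|\le1$, and there are $w_1,\dots,w_n\in[\frac45,\frac65]$ such that:*

*(a) With the other coordinates fixed, $G$ has the form $\max\{\alpha,\ w_jx_j+\beta\}$ on all of $x_j\ge0$.*

*(b) If $S$ is feasible and $j\in S$, then $G(\mathbf 1_S)>G(\mathbf 1_{S\setminus\{j\}})$.*

*(c) If $S$ is infeasible, then $t\sum_{j\in S}w_j-G(t\mathbf 1_S)\to\infty$ as $t\to\infty$.*

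***Proof*** We first estimate $G$. In the saving case, use the least $m$ with $\lambda_m\ge|x|$ and let the hub list $[r^*:z,\ 0:z']$. Its option switches at $z'-z=G(x)$. The best welfares of the two options are $z+V_{r^*}(x)$ and $z'$. By Lemma 2,

$$|G(x)-V_{r^*}(x)|\le1000\epsilon\lambda_m\le\frac{0.15}{k}\max\{1,|x|\}. \tag{8}$$

In the energy case, take distinct $r,r'\in R$ such that the support of $x$ fits in $r'$. Put $C=|x|-V_r(x)$. Let the hub list only $r$, with value $0$, and $r'$, with value $-u$. A probe costs more than $|x|$, so the least total energies with these offers are

$$1+C+\max\{0,-u\}\qquad\text{and}\qquad1+\max\{0,u\}.$$

Their difference is $C-u$, and the smaller is at most $1+C$. The hub's option switches at $u=G_{r'}(x)-G_r(x)$, where the two must be within a factor $1.001$. Thus

$$|G_{r'}(x)-G_r(x)-C|\le10^{-3}(1+C). \tag{9}$$

Note that $G_0=0$. So (8) and (9) give $|G(0)|\le1$ in their respective cases, and show that $G$ is unbounded along each axis.

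(a) By the Lipschitz bound, $G$ is unbounded in $x_j$ for all fixed values of the other coordinates. Lemma 4, applied at all large stages, gives the stated form on the whole half-line. Changing the other coordinates changes $G$ by an amount bounded independently of $x_j$. So the slope $w_j$ does not depend on them.

In the energy case, the same argument applies to $G_1$. It has the same slopes, because $w$ in Lemma 4 does not depend on $r$.

(b) In the saving case $|S|\le k$, so (8) shows that the difference is at least $0.7$.

In the energy case, put $r=0$ if $|S|=1$. Otherwise put

$$r=\max\Big\{\max_is_i,\ \sum_{i\in S\setminus\{j\}}s_i\Big\}.$$

By (1), $S\setminus\{j\}$ fits in $r$ and $S$ does not. By (9), $G-G_r$ is at least $0.998$ at $\mathbf 1_S$ and at most $0.001$ at $\mathbf 1_{S\setminus\{j\}}$. The claim follows because $G_r$ is nondecreasing.

(c) In the saving case, (8) gives $w_j\ge1-0.15/k$. At most $\min\{k,|S|-1\}\le|S|k/(k+1)$ items of $S$ fit together. For $t\ge1$, the expression in (c) is therefore at least

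$$t|S|\Big(\frac1{k+1}-\frac{0.3}k\Big),$$

which tends to infinity.

In the energy case, apply (9) with $r=r^*$ and $r'=1$. Here $C\ge t$, so

$$G(t\mathbf 1_S)\le G_1(t\mathbf 1_S)-0.999t+1\le G_1(0)+t\sum_{j\in S}w_j-0.999t+1.\qquad\square$$

**Lemma 6** *For every $x\in\mathbb Q_{\ge0}^n$,*

$$\Big|G(x)-\max_{S\text{ feasible}}\sum_{j\in S}w_jx_j\Big|\le3n.$$

***Proof*** Put $\Delta(x)=G(0)+\sum_jw_jx_j-G(x)$. By Lemma 5(a), $\Delta$ is nonnegative and nondecreasing. Call $x$ *rising* if setting any positive coordinate to zero strictly decreases $G$. Among vectors with a given support, this is an open condition.

Let $x$ be rising, and obtain $x'$ by increasing a positive coordinate $i$ by $t$. By Lemma 5(a), $\Delta(x')=\Delta(x)$. We claim that $x'$ is rising. For another positive coordinate $j$, obtain $\tilde x$ from $x$ by decreasing $x_j$ slightly. Then $\tilde x$ is rising and $G(\tilde x)<G(x)$. Increasing coordinate $i$ by $t$ adds $w_it$ to both sides, which proves the claim. Consequently,

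$$\Delta(x')=\Delta(x)\quad\text{if } x \text{ is rising and } x'\ge x\text{ has the same support}. \tag{10}$$

Now let $x$ be arbitrary, and let $x_S$ be its restriction to a feasible set $S$. By Lemma 5(b), $\mathbf 1_S$ is rising. So

$$\Delta(x_S)\le\Delta(x_S+\mathbf 1_S)=\Delta(\mathbf 1_S)\le\tfrac65n.$$

Hence $G(x)\ge G(x_S)\ge\sum_{j\in S}w_jx_j-3n$.

For the upper bound, set coordinates of $x$ to zero for as long as this leaves $G$ unchanged. The result is a rising vector $x_S$ with support $S$. By (10), $\Delta(t\mathbf 1_S)$ is bounded in $t$, so $S$ is feasible by Lemma 5(c). Finally, $G(x)=G(x_S)\le1+\sum_{j\in S}w_jx_j$. □

The error in Lemma 6 does not grow with $x$. Scaling up the profits therefore reveals the exact optimum.

**Theorem 1** *Consider a knapsack instance satisfying (1), in which at most $k$ items fit together, with positive integer profits $v_j$ of sum $\Pi$. Given a deterministic truthful mechanism as in the saving case or the energy case, the optimal profit can be computed with $O(n\log(2n\Pi))$ calls to its allocation rule. Each call has $n+1$ devices. The bit length of each number in a call is polynomial in $\log n$ and the bit length of the knapsack numbers.*

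***Proof*** To evaluate $G(x)$, use configuration $m$ for the least $m$ with $\lambda_m\ge|x|$. Let the hub list $[r^*:z,\ 0:z']$ with $z=300\sigma\lambda_m$. A binary search over $z'-z\in[-6\lambda_m,6\lambda_m]$ gives an estimate $\hat G(x)$ with error at most $1$.

Put $\Lambda=100n\Pi$ and proceed as follows.

1. For each $j$, compute $\hat w_j=\hat G(\Lambda\mathbf 1_{\{j\}})/\Lambda$.
2. Set $x_j=\lfloor\Lambda v_j/\hat w_j\rfloor$.
3. Return the integer nearest to $\hat G(x)/\Lambda$.

Lemma 6 gives $|\hat w_j-w_j|\le4n/\Lambda$. Hence $\hat w_j\ge\frac34$ and $|w_jx_j-\Lambda v_j|\le2+6nv_j$. By Lemma 6 again,

$$|\hat G(x)-\Lambda V_{r^*}(v)|\le4n+2n+6n\Pi<\Lambda/2.$$

So the answer is exact. All $n+1$ evaluations have $m=O(\log(2n\Pi))$. With Lemma 1, this gives the bounds on calls and bit lengths. □

We apply Theorem 1 to the following problem: given nonnegative integers $a_1,\dots,a_n$, a target $A$, and $k\ge2$, do exactly $k$ of the integers sum to $A$?

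Put $M=1+A+\sum_ja_j$. Give item $j$ size and profit $M+a_j$, and use capacity $kM+A$. At most $k$ items fit, and the optimum equals the capacity exactly when the answer is yes. If the capacity exceeds the total size, the answer is no. Otherwise, dividing the sizes and the capacity by the total size gives (1).

**Theorem 2** *Assume ETH. There is $c>0$ such that the following holds for every sufficiently small fixed $\epsilon>0$. With private demands and savings, no deterministic truthful mechanism obtains a $1-\epsilon$ fraction of the optimal saving in time $N^{c/\epsilon}L^{O(1)}$, where $L$ is the largest bit length of an input number. This holds for unforced devices with at most two tasks each, both for $K=N$ and for the fixed value $K=\lfloor1/(10^4\epsilon)\rfloor+1$.*

***Proof*** By the sparsification lemma [14] and the textbook reduction from 3-SAT, ETH gives a constant $c_0>0$ such that Subset Sum on $\nu$ integers of $O(\nu)$ bits has no $2^{c_0\nu}\nu^{O(1)}$-time algorithm.

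Let $k=\lfloor1/(10^4\epsilon)\rfloor$. Split the $\nu$ integers into $k$ nearly equal groups and list the subset sums of each group. Give each group its own leading digit, in a base large enough to prevent carries, and set these digits to one in the target. This is an instance of the problem above with $n\le k2^{\lceil\nu/k\rceil}$.

By Theorem 1, a mechanism with running time $N^eL^{O(1)}$, where $e\ge1$, decides this instance in time $2^{(e+1)\nu/k}\nu^{O(1)}$. Therefore $e>c_0k-1=\Omega(1/\epsilon)$. □

The method of [1, 4] matches this exponent up to a constant factor. We recall the argument. Let $q=\lceil1/\epsilon\rceil-1$. If $K\le q$, use exhaustive search. Otherwise, let at most $q$ devices receive arbitrary rates, of total $l$, and let at most $K-q$ others share the remainder in multiples of $(f^r-l)/(K-q)^2$.

This range does not depend on the reports, so optimizing over it with VCG payments is truthful. Lowering an arbitrary rate to a listed demand only enlarges the other shares. It therefore suffices to run the dynamic program of PTAS-ALLOC for every set of at most $q$ tasks of distinct devices, which takes time $T^{q+O(1)}$. To obtain the ratio $q/(q+1)\ge1-\epsilon$, keep the $q$ most valuable tasks of an optimum, drop the remaining task of largest demand, and round up the others.

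**Theorem 3** *Unless $P=NP$, no deterministic truthful polynomial-time mechanism with private demands and energies approximates the minimum total energy of MAMEC within a factor $1.001$. This holds for feasible instances with $K=N$ in which every device is forced and has at most three tasks.*

***Proof*** When $k$ is part of the input, the problem above is $NP$-hard, since Subset Sum reduces to it by padding with zeros. The energy case places no restriction on $k$. By Theorem 1, such a mechanism would solve the problem in polynomial time. □

## Conclusion and Future Work

For deterministic truthful allocation with private task data, the approach of Liu and Liu cannot be improved in two respects. Under ETH, its exponent is optimal up to a constant factor. Unless $P=NP$, its approximation scheme for energy saving cannot be extended to total energy in their full model.

We have not optimized the constants, and we do not know whether any constant ratio for total energy is achievable by such mechanisms in polynomial time. The proofs also leave open total energy without forced devices, and the case of a few tasks per device with publicly known demands. They do not apply to randomized mechanisms.
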